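# A Short Proof for the Rectangular Tiling Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main theorem of Nakano et al. (2014): the rectangular tiling process has a unique conditional projective limit, and the sides of its blocks are geometrically distributed. The proof rests on one observation: the output of the growth algorithm has the same law wherever the growth starts. This reduces to the identity $p(1-q)=(1-p)^2q$. Projectivity follows by starting inside the smaller array, and the block sizes follow by inclusion–exclusion. No extension theorem for conditional probabilities is needed. The argument covers every value of the Mondrian parameter, and also shows that the height and width of a block are independent.

## 1. Introduction

Block models explain a matrix of relational data by dividing it into homogeneous rectangles, so a Bayesian treatment needs a prior on such divisions. The infinite relational model (Kemp et al., 2006) supplies one on grids, and the Mondrian process (Roy & Teh, 2009) supplies one on hierarchical partitionings. The *rectangular tiling process* (RTP) of Nakano et al. (2014) reaches all rectangular partitionings. Their main result, Theorem 3.4, states that the finite RTPs determine a unique conditional model on $\mathbb N\times\mathbb N$, in which a block has height (or width) $k$ with probability $p^{k-1}(1-p)$.

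Nakano et al. arrive at this theorem in three stages:

- They find the side lengths of a block grown in one fixed direction, and deduce projectivity from them.
- They mix directions over the boxes of a Mondrian process, ordering the boxes compatibly with restriction.
- They apply the extension theorem of Orbanz (2009).

Their detailed proofs are in a supplement that we could not consult, so our comparisons refer to this route as their main text describes it. We know of no later proof. The survey of Fan et al. (2021) attributes the consistency of RTP to memorylessness without giving an argument, and Nakano et al. (2020) obtain a simpler construction by changing the model.

The closest ideas come from the theory of random fields. Pickard (1980) built stationary lattice fields from the law of a $(2\times2)$-array. Arak & Surgailis (1989) proved consistency of polygonal Markov fields by showing that a growth dynamics has a law independent of the direction of time. Rolla et al. (2010, Secs. 2.3–2.4) and van Lieshout (2012) use that method for lattice models with other local rules. In the continuum, Miles & Mackisack (2002) showed that many tessellations have the same cell distribution as a tessellation by independent lines, and Proposition 3.3 below is a lattice analogue. We borrow the Arak–Surgailis idea, but use none of these results.

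Our goal is to show that RTP has the symmetry this idea requires, even when the direction of growth changes from box to box. Projectivity then comes first and the side lengths follow from it, so we never have to track a growing block.

## 2. Preliminaries

**Notations:** Let $E=\mathbb N\times\mathbb N$ and $E_n=\{1,\dots,n\}^2$, with $(1,1)$ at the top left. An *array* is a nonempty finite product of intervals in $E$. A *square* is a $(2\times2)$-array. A *pair* is a set of two horizontally or vertically adjacent entries, and two distinct pairs *touch* if they share an entry. We fix
$$0<p<1,\qquad r=1-p,\qquad q=\frac{p}{p^2-p+1}=\frac{p}{p+r^2}.$$
This is the value of $q$ used by Nakano et al., and it is equivalent to
$$p(1-q)=r^2q. \tag{1}$$

Let $I$ be an array or $E$. We write $\mathcal T_I$ for the set of *rectangular partitionings* of $I$, that is, partitions into products of intervals, called *blocks*. Restriction from $J$ to $I\subset J$ is denoted by $P_{J,I}$, and acts on measures by push-forward.

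Spaces indexed by $E$ carry the $\sigma$-algebra generated by the restrictions to arrays. Any two arrays lie in a third, so the events that depend on a single restriction form a generating $\pi$-system. Hence a probability measure on such a space is determined by its restrictions.

The two lemmas of this section are routine. Both are proved in the supplementary material at the end of this paper.

### 2.1. Partitionings as labellings (used in Sec. 3.2)

**Sketch:** Whether a pattern of merges gives rectangles can be checked one square at a time.

Label each pair *merged* or *split*. Call a labelling *admissible* if every square containing two touching merged pairs has all four of its pairs merged.

**Lemma 2.1** *Let $I$ be an array or $E$. Labelling a pair merged exactly when it lies within a block is a bijection from $\mathcal T_I$ to the admissible labellings of $I$.*

We identify the two, and write $T_e$ for the label of the pair $e$. In particular, $\mathcal T_E$ is the projective limit of the finite sets $\mathcal T_I$.

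### 2.2. Discrete Mondrian process (used in Sec. 3.3)

**Sketch:** The parameter of RTP is a marked Mondrian partitioning, and its law is preserved by restriction.

Fix a budget $\lambda>0$ and start with the array $I$ as a single *box*. Until time $\lambda$, every current box is cut in two along each of its interior grid lines at rate 1. By the memorylessness of the exponential law, this is the recursive discrete Mondrian process of Nakano et al. (2014, Sec. 2.2). Then mark each final box H or V by an independent fair coin. The resulting marked tree of cuts is the parameter $\Theta_I$. It takes values in a finite set $\mathcal Y_I$.

To restrict a marked tree to a smaller array, intersect its boxes with that array, discard the empty boxes and the cuts that no longer divide anything, and keep the marks. Every remaining entry thus keeps the mark of its box. Let $\mathcal Y_E$ be the set of families $\theta=(\theta_I)$ with $P_{J,I}\theta_J=\theta_I$ for all arrays $I\subset J$.

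**Lemma 2.2** (cf. Roy & Teh, 2009) *For arrays $I\subset J$, the restriction $P_{J,I}\Theta_J$ has the law of $\Theta_I$. There is a random element $\Theta_E$ of $\mathcal Y_E$, unique in law, whose restriction to each $I$ has the law of $\Theta_I$.*

## 3. Rectangular tiling process

Sec. 3.1 finds a symmetry of the local rule. Sec. 3.2 carries it to all finite arrays, and obtains projectivity and the block probabilities. Sec. 3.3 deduces the main theorem.

### 3.1. Symmetry for the $(2\times2)$-array

**Strategy:** We list the eight output probabilities and observe that they do not reveal the starting corner.

A *direction of growth* on a square consists of a starting corner and a *type*. The type is H if the first arrow is horizontal, as in $\rightarrow\downarrow$, and V if it is vertical, as in $\downarrow\rightarrow$. The two pairs containing the starting corner are *incoming*, and the other two are *outgoing*. In terms of labels, the main body of the local growth algorithm of Nakano et al. reads as follows.

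> **Algorithm 1** LOCAL RULE
>
> **Input:** A square, a direction of growth, and the labels of the incoming pairs.
>
> - If both incoming pairs are merged, merge both outgoing pairs.
> - Otherwise, label the outgoing pairs in turn: the horizontal one first for type H, the vertical one first for type V. A pair touching an already merged pair of the square is split. Any other pair is merged with probability $p$ if it comes first, and with probability $q$ if it comes second.
>
> **Output:** An admissible labelling of the square.

Thus the last entry of the square joins the block of a neighbor it is merged with, or opens a new block if there is none. The forced splits prevent L-shaped blocks. They are implicit in the pseudocode of Nakano et al., and are reflected in the leaf probabilities of their Remark 3.1.

Put $\pi(\text{merged})=p$ and $\pi(\text{split})=r$.

**Lemma 3.1** *Draw the incoming labels independently from $\pi$ and apply Algorithm 1. The law of the labelled square depends only on the type, and not on the starting corner.*

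*Proof.* For type H started at the top left, the law is:

| Merged pairs | Probability | Merged pairs | Probability |
|---|---|---|---|
| all four | $p^2$ | top only | $pr^2$ |
| top and bottom | $p^2r$ | bottom only | $r^2p$ |
| left and right | $rpq$ | left only | $rp(1-q)$ |
| none | $r^3(1-q)$ | right only | $r^3q$ |

The other starting corners are obtained by reflecting the square. The up–down reflection exchanges "top only" with "bottom only", which have equal probabilities. The left–right reflection exchanges "left only" with "right only", which have equal probabilities by (1). Each reflection fixes the other six patterns. Type V is the transpose of type H. ∎

We denote the two laws by $w_{\mathrm H}$ and $w_{\mathrm V}$.

### 3.2. Growth from any entry of a finite array

**Strategy:** We let the growth start at an arbitrary entry, and write its law in a form that does not mention this entry.

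> **Algorithm 2** GROWTH FROM A ROOT
>
> **Input:** An array $I$, a root $c\in I$, and a type $\tau(S)\in\{\mathrm H,\mathrm V\}$ for each square $S\subset I$.
>
> **Prestage:** Label the pairs lying in the row of $c$ or in the column of $c$ independently according to $\pi$.
>
> **Main body:** Apply Algorithm 1 to each square $S$, with fresh randomness, with type $\tau(S)$, and starting at the corner of $S$ nearest to $c$.
>
> **Output:** An admissible labelling, hence an element of $\mathcal T_I$.

A pair outside the prestage is outgoing for exactly one square, the one next to it on the side of $c$. A prestage pair is outgoing for none. So **every pair is labelled exactly once**.

The steps may be taken in any fixed order in which each square comes after its incoming pairs have been labelled. One such order is the prestage, followed by the squares in order of distance from $c$. The repeated local growth algorithm (RLGA) of Nakano et al. is the case where $c$ is a corner of $I$ and $\tau$ is constant.

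**Proposition 3.2** *The output law $\nu_I^\tau$ of Algorithm 2 depends on neither the root nor the order. Explicitly,*
$$\nu_I^\tau(T)=\prod_{\text{squares }S\subset I}w_{\tau(S)}(P_{I,S}T)\ \prod_{\text{pairs }e\subset I}\pi(T_e)^{\,1-d(e)}, \tag{2}$$
*where $d(e)$ is the number of squares of $I$ containing $e$. Moreover, for arrays $I\subset J$ and any types $\tau$ on the squares of $J$,*
$$P_{J,I}\,\nu_J^\tau=\nu_I^\tau. \tag{3}$$

*Proof.* Multiply the conditional probabilities of the steps that produce $T$. A prestage pair $e$ contributes $\pi(T_e)$. By Lemma 3.1, a square $S$ with incoming pairs $e,e'$ contributes
$$\frac{w_{\tau(S)}(P_{I,S}T)}{\pi(T_e)\,\pi(T_{e'})}.$$
Suppose that $e$ is incoming for $d_{\rm in}$ squares and outgoing for $d_{\rm out}$ squares. Since $e$ is labelled exactly once, it occurs $1-d_{\rm out}$ times in the prestage. The total exponent of $\pi(T_e)$ is therefore $1-d_{\rm out}-d_{\rm in}=1-d(e)$. This proves (2), which involves neither the root nor the order.

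For (3), sample $\nu_J^\tau$ from a root inside $I$, taking the prestage pairs and squares of $I$ first. These steps are a run of Algorithm 2 on $I$, and no later step changes their labels. ∎

**Proposition 3.3** *Let $R\subset I$ be an $(a\times b)$-array, and let $s$ be the number of its four sides that are not on the boundary of $I$. Then*
$$\nu_I^\tau(R\text{ is a block})=p^{a+b-2}(1-p)^s. \tag{4}$$

*Proof.* By (3), the probability that $R$ lies within a block is the probability that Algorithm 2, run on $R$, merges every pair. This happens exactly when its $a+b-2$ prestage pairs are merged, so the probability is $p^{a+b-2}$.

There are $s$ ways to enlarge $R$ inside $I$ by one row or column. The array $R$ is a block exactly when it lies within a block and none of these enlargements does. Since blocks are rectangles, $j$ given enlargements all lie within the block containing $R$ exactly when $R$ enlarged on all those $j$ sides does. That event has probability $p^{a+b-2+j}$. Inclusion–exclusion gives
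$$\sum_{j=0}^s(-1)^j\binom sj\,p^{a+b-2+j}=p^{a+b-2}(1-p)^s. \qquad ∎$$

### 3.3. The conditional projective limit

**Strategy:** Given its parameter, RTP is an instance of Algorithm 2. We build the limit by running that algorithm on all of $E$.

We first recall the conditional law $\mu^I(\cdot\mid\theta_I)$ of RTP on an array $I$. A *global direction* in $\{\searrow,\swarrow,\nearrow,\nwarrow\}$ is chosen in advance. It selects a starting corner $c$ of $I$ and leaves two directions of growth, one of each type. The mark of each box chooses between them. The boxes are visited along the tree $\theta_I$, taking first the side of each cut that is nearer to $c$. Each box is filled by RLGA, with the already assigned entries along its border taking the place of the prestage there.

In this procedure, an entry $x\ne c$ in the row or column of $c$ is assigned by a prestage coin. Any entry $x$ outside that row and column is assigned by applying Algorithm 1 to the square whose last corner is $x$. (For $\searrow$, the last corner is the bottom right.) The type used for a square $S$ is therefore
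$$\tau_\theta(S)=\text{the mark of the box containing the last corner of }S.$$

Every entry is assigned after its neighbors on the side of $c$. Within a box this is the scanning order of RLGA. Across boxes, the cut separating two neighbors gives priority to the one nearer to $c$. So the order is one of those allowed in Algorithm 2, and
$$\mu^I(\cdot\mid\theta_I)=\nu_I^{\tau_\theta}. \tag{5}$$
Restriction preserves the mark at each entry, so $\tau_\theta(S)$ is the same whichever array containing $S$ is used to compute it.

To speak of the size of "each block", we index the blocks by their top-left entries. Sec. 4 shows that counting the blocks in a large window gives the same law.

**Theorem 3.4** *Fix $p\in(0,1)$, $\lambda>0$ and any global direction.*

1. *The parameters have a projective limit $\Theta_E$, unique in law, and RTP is conditionally projective: for all arrays $I\subset J$ and all $\theta_J\in\mathcal Y_J$,*
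$$P_{J,I}\,\mu^J(\cdot\mid\theta_J)=\mu^I(\cdot\mid P_{J,I}\theta_J).$$
2. *There is exactly one probability kernel $\mu^E$ from $\mathcal Y_E$ to $\mathcal T_E$ such that $P_{E,I}\,\mu^E(\cdot\mid\theta)=\mu^I(\cdot\mid\theta_I)$ for all $\theta$ and all arrays $I$.*
3. *For every $\theta$, all blocks are finite $\mu^E(\cdot\mid\theta)$-almost surely. For every $x\in E$, given that $x$ is the top-left entry of a block, the height and width of that block are independent, and each equals $k\ge1$ with probability $p^{k-1}(1-p)$.*

*Proof.* Part 1 follows from Lemma 2.2, (3) and (5).

For part 2, run Algorithm 2 on $E$ with root $(1,1)$ and types $\tau_\theta$. Drive it by a family $U$ of independent uniform variables, one for each prestage pair and each square. Every label is determined by finitely many marks and finitely many of these variables. The output $T(\theta,U)\in\mathcal T_E$ is thus jointly measurable, and by Fubini's theorem its law $\mu^E(\cdot\mid\theta)$ is a probability kernel.

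The steps inside $E_n$ form a run on $E_n$, so the restriction of the output to $E_n$ has law $\nu_{E_n}^{\tau_\theta}$. Every array lies in some $E_n$, so (3) and (5) give the required restrictions. These determine $\mu^E(\cdot\mid\theta)$ for each $\theta$, which proves uniqueness.

For part 3, suppose that the block containing $x$ is infinite. Then, for every $k$, it contains the $(1\times k)$- or the $(k\times1)$-array with top-left entry $x$. This has probability at most $2p^{k-1}$, which tends to 0. As $E$ is countable, all blocks are almost surely finite.

Now let $R$ be the $(a\times b)$-array with top-left entry $x=(i,j)$, and take $n$ with $R\subset E_{n-1}$. Then $R$ is a block of $T$ exactly when it is a block of $P_{E,E_n}T$. By (4),
$$\mu^E(R\text{ is a block}\mid\theta)=r^{\mathbf 1[i>1]+\mathbf 1[j>1]}\cdot p^{a-1}r\cdot p^{b-1}r. \tag{6}$$
Summing over $a,b\ge1$ shows that the first factor is the probability that $x$ is the top-left entry of a block. Dividing by it proves the claim. ∎

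The right side of (6) involves neither $\theta$ nor the global direction, so part 3 still holds after averaging over them. Taking $\theta$ to have a single box gives the infinite model for one direction of growth, which is Theorem 3.3 of Nakano et al.

## 4. Application: block frequencies

**Strategy:** The free choice of root also gives independence, and hence a law of large numbers. This is not needed for Theorem 3.4.

**Corollary 4.1** *Fix $\theta$ and $a,b\ge1$. Among the blocks with top-left entry in $E_n$, the proportion of size $a\times b$ tends to $p^{a-1}(1-p)\,p^{b-1}(1-p)$, almost surely under $\mu^E(\cdot\mid\theta)$.*

*Proof.* Suppose that two arrays have no row or column in common. In an array containing both, choose a root for which they lie in opposite closed quadrants. Algorithm 2 labels opposite quadrants using disjoint sets of random choices, so the two restrictions are independent.

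Let $N_n$ count the $(a\times b)$-blocks with top-left entry in $E_n$. It is a sum of $n^2$ indicators, each determined by the labels within a bounded distance of its entry. Each indicator is therefore independent of all but $O(n)$ of the others, and $\operatorname{Var}N_n=O(n^3)$. By (6), $\mathbb E N_n/n^2\to p^{a+b-2}r^4$.

Chebyshev's inequality and the Borel–Cantelli lemma give $N_n/n^2\to p^{a+b-2}r^4$ almost surely along $n=m^2$. Since $N_n$ is nondecreasing, the limit holds along all $n$. The same argument shows that the number of all top-left entries in $E_n$, divided by $n^2$, tends to $r^2$. Take the ratio. ∎

## 5. Discussion

Nakano et al. chose $q$ so that the four pairs of a square are equally likely to be merged. By (1), the same choice makes the whole law of the square symmetric under reflection, and this one fact drives the proof.

Each stage of the original route becomes simpler as a result. The side lengths come from a binomial sum, with no analysis of a block growing through other blocks or across boxes. The order of the boxes does not appear in (2), so its compatibility with restriction need not be checked, and one direction and mixed directions are treated together. The limit is sampled directly from $(1,1)$, even when the global direction points in from infinity, so Orbanz's theorem is not needed.

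Formula (2) also shows that the eight directions of RLGA yield only two laws, which are transposes of each other. Finally, Sec. 3.2 allows arbitrary types. The Mondrian process may therefore be replaced by any random H/V marking of $E$ without changing the block-size law.

## Supplementary material

**Proof of Lemma 2.1.** A block containing three entries of a square contains the fourth, so a rectangular partitioning gives an admissible labelling. Its blocks are the connected components under merged pairs, so the map is injective.

Conversely, take an admissible labelling and an entry $x=(i,j)$. Let $A\ni i$ and $B\ni j$ be the largest intervals such that all pairs in $A\times\{j\}$ and in $\{i\}\times B$ are merged, and put $R(x)=A\times B$. Applying admissibility to the squares of $R(x)$ in order of distance from $x$ shows that every pair in $R(x)$ is merged.

Hence $y\in R(x)$ implies $R(x)\subset R(y)$. Then $x\in R(y)$, and so $R(x)=R(y)$. The sets $R(x)$ therefore form a rectangular partitioning. It induces the given labelling, because the pairs inside each $R(x)$ are merged and every merged pair $\{x,y\}$ lies in $R(x)$. ∎

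**Proof of Lemma 2.2.** We use the standard lumping argument for finite Markov chains. Let $Q_I$ and $Q_J$ be the generators of the chains of unmarked trees, and write $P=P_{J,I}$. The boxes of a restricted tree are the nonempty sets $B\cap I$, where $B$ is a box of the tree on $J$. Each cut of such a set is induced by exactly one transition on $J$, namely the cut of $B$ along the same line, and both have rate 1. All other transitions leave the restricted tree unchanged.

Thus $Q_J(f\circ P)=(Q_If)\circ P$ for every function $f$, and so $e^{\lambda Q_J}(f\circ P)=(e^{\lambda Q_I}f)\circ P$. Evaluating at the one-box tree shows that the unmarked trees have matching laws. Distinct restricted boxes come from distinct boxes, so their marks are again independent and fair.

To construct $\Theta_E$, draw $\Theta_{E_1}$, and then draw each $\Theta_{E_{n+1}}$ from its conditional law given that it restricts to the tree already drawn on $E_n$. Every array lies in some $E_n$, so this defines a random element of $\mathcal Y_E$ with the required restrictions. These restrictions determine its law. ∎
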